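# Limits of moment-preserving initialization schemes for deep neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian initialization can be tuned to preserve any single moment of the output norm of a deep ReLU network. At width $d$, however, the variances needed for orders $s<2$ and $2$ differ by a factor of about $1+5(2-s)/(4d)$. We determine how far this gap can be reduced by changing the weight distribution, allowing dependence, heavy tails and different laws in different layers. If the weights have independent fair signs, the constant $5$ is optimal. If only the rows and columns have independent fair signs, the optimal constant is $3$, attained by orthogonal weights. We also find both constants for parametric ReLU, where Gaussian weights cease to be optimal in the first class above slope $0.225\ldots$. In contrast, independence and symmetry of the neurons alone force no gap of order $1/d$. We construct a bias-free initialization with i.i.d. layers and independent symmetric rows that approximately preserves all moments of order at most two for $\exp(d^c)$ layers.

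## 1 Introduction

Initialization schemes aim to keep the size of a signal stable as it passes through a deep network. Kaiming initialization does this for the second moment of the output norm (He et al., 2015). Gürbüzbalaban and Hu (2021) showed that any moment of order $s\in(0,2]$ can be preserved instead. For ReLU networks of width $d$ with Gaussian weights, the required variance is

$$\bar\sigma^2(s)=\frac2d\Big(1+\frac{5(2-s)}{4d}+o(1/d)\Big).\tag{1.1}$$

Because this depends on $s$, preserving one moment makes every other moment grow or decay exponentially once the depth $k$ exceeds the order of $d$.

Could another distribution preserve several moments at once, or at least reduce the constant $5$? One might expect a general obstruction. When the neurons are independent and symmetric, each is switched off by a fair coin, which perturbs the norm by a relative amount of order $d^{-1/2}$ in every layer. We show that these perturbations must accumulate when the outgoing weights of the neurons are also symmetric, and that otherwise they can be cancelled.

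**Contributions.** For ReLU, the smallest achievable value of $\log(\bar\sigma^2(s)/\bar\sigma^2(2))$ at large depth and width is as follows.

| Sign symmetry of the weights | Smallest gap | Attained by |
|---|---|---|
| every entry | $(5+o(1))(2-s)/(4d)$ | Gaussian weights |
| every row and every column | $(3+o(1))(2-s)/(4d)$ | Haar orthogonal weights |
| every row | at most $\exp(-d^{\Omega(1)})$ | the network of Theorem 5 |

The first two lines follow from Theorem 3, which gives the optimal constants for every slope $a\in[0,1)$. Theorem 1 gives explicit bounds for ReLU at every width and depth, for any pair of moments of order at most two and in probability. The network in the last line reads its own random activation pattern and corrects the resulting change of scale. All proofs are in the appendices.

**Related literature.** For i.i.d. symmetric weights, Hanin and Rolnick (2018) showed that the fourth moment of the norm grows exponentially in $k/d$. That alone does not control moments below two, since rare events may cause the growth. Hanin and Nica (2020) proved that the squared norm is asymptotically log-normal, with log-variance $5k/d$, for a fixed entry law with all moments and $k$ proportional to $d$. Kogler et al. (2026) proved limit theorems for Leaky ReLU networks and computed the $1/d$ corrections for Gaussian and Haar weights. The constants $5$ and $3$ are therefore known for these ensembles. What is new here is a matching lower bound over all laws in the two symmetry classes.

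Pairing each row with its negative can make a ReLU network linear at initialization (Balduzzi et al., 2017; Burkholz and Dubatovka, 2019). Such schemes give up the independence of the row signs, which our construction keeps.

The construction uses the redundancy and restoration of von Neumann (1956) and the classical method of successive approximation. Redundancy is also used for faulty neurons by Zlokapa et al. (2022) and for dropout by Manita et al. (2022). The difficulty here is that a bias-free network is homogeneous, so it has no fixed reference to which its scale could be restored. For a different noise model, Burak and Fiete (2012) bound the diffusion of such an analog memory from below.

Among the lower-bound proofs, Appendix B combines a change of measure, in the spirit of Chatterjee (2019), with a Fourier comparison of the kind used by Halász (1977). The two-path expansion in Appendix C adapts the path counting of Hanin and Nica.

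**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the entrywise product. Absolute values of vectors are entrywise. A random sign is uniform on $\{-1,1\}$.

## 2 Preliminaries and Setting

**Networks and activation functions.** Fix $a\in[0,1)$ and let $\phi_a(y)=\max(y,ay)$, so that $a=0$ is ReLU. For a deterministic input $x^{(0)}\in\mathbb R^d$ and random $d\times d$ matrices $W^{(j)}$, let

$$x^{(j)}=\phi_a(W^{(j)}x^{(j-1)}),\qquad M_k(s)=\big(\mathbb E\|x^{(k)}\|^s\big)^{1/s}.$$

**Symmetric initializations.** We consider three assumptions on the joint law of $(W^{(1)},\dots,W^{(k)})$. Each implies the next.

- **(A1)** It is invariant under changing the sign of any one entry.
- **(A2)** It is invariant under changing the sign of any one row or any one column of any one layer.
- **(A3)** It is invariant under changing the sign of any one row of any one layer.

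Independent symmetric entries satisfy (A1), whether Gaussian, uniform, sparse or stable. Independent Haar orthogonal matrices satisfy (A2). Independent symmetric rows satisfy (A3).

**The moment gap.** When $0<M_k(2)<\infty$, define

$$\Delta_k(s)=2\log\frac{M_k(2)}{M_k(s)},\qquad 0<s<2.$$

Multiplying all weights by $\sigma>0$ multiplies the output by $\sigma^k$. Hence a unique scale $\bar\sigma_k(s)$ preserves the $s$-th moment at depth $k$, and

$$\frac{\Delta_k(s)}k=\log\frac{\bar\sigma_k^2(s)}{\bar\sigma_k^2(2)}.$$

For Gaussian ReLU networks, this ratio is described by (1.1).

## 3 ReLU Activation

Our first result shows that no initialization satisfying (A2) keeps the norm stable at depth $k\gg d$. It requires no moment assumptions.

**Theorem 1. (Two moments cannot be preserved together)** *Let $a=0$ and assume (A2). For all $k,d\ge1$ and every input, the following hold.*

*(i) For $0<s<t\le2$,*
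$$M_k(s)\le M_k(t)\exp\Big(-\frac{(t-s)k}{144\,d}\Big).$$

*(ii) For every $b>0$,*
$$\mathbb P\big(b\le\|x^{(k)}\|\le2b\big)\le6\sqrt{d/k}.$$

**Remark 2. (Resampling)** For Leaky ReLU, Kogler et al. (2026) propose drawing several initializations and keeping one whose output has the right size. By (ii) and a union bound, the ReLU version of this procedure needs $\Omega(\sqrt{k/d})$ draws to succeed on a given input with constant probability, whichever law satisfying (A2) is used.

## 4 Optimal Constants for ReLU and Parametric ReLU Activations

Put

$$\beta=\frac{2(1+a^4)}{(1+a^2)^2}\in(1,2],\qquad \kappa_1=\min_{\ell=1,2,\dots}\frac{3\beta^\ell-1}{\ell},\qquad \kappa_2=3(\beta-1).$$

For ReLU, $\kappa_1=5$ and $\kappa_2=3$.

**Theorem 3. (Explicit characterization of the smallest gap)** *Fix $a\in[0,1)$, $s\in(0,2)$ and $i\in\{1,2\}$. As $k,d\to\infty$ in any manner,*

$$\frac dk\,\inf\Delta_k(s)\longrightarrow\frac{2-s}{4}\,\kappa_i.$$

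*The infimum is over all inputs and all laws satisfying (A$i$) with $0<M_k(2)<\infty$.*

*Under (A2), the limit is attained by independent Haar orthogonal layers. Under (A1), it is attained by repeating one Gaussian layer followed by $\ell-1$ diagonal layers of random signs, where $\ell$ attains the minimum in $\kappa_1$.*

Gaussian initialization is the case $\ell=1$, with constant $3\beta-1$.

**Corollary 4. (When Gaussian weights are optimal)** *Gaussian initialization attains the optimal constant under (A1) if and only if*

$$a\le a_*:=\Big(\frac{1-(2/3)^{1/4}}{1+(2/3)^{1/4}}\Big)^{1/2}=0.2250\ldots$$

Thus the Gaussian constant cannot be improved under (A1) for ReLU or for Leaky ReLU with slope $0.01$. At $a=1/2$, it is $3.08$, whereas $\kappa_1\approx2.18$ and $\kappa_2=1.08$.

## 5 Independent Symmetric Neurons

Under (A3), the neurons are still switched by independent fair coins (Lemma 8). Nevertheless, depth of order $d$ is no longer a barrier.

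**Theorem 5. (Simultaneous preservation to stretched exponential depth)** *There is an absolute constant $c\in(0,1/2)$ with the following property. For every $a\in[0,1)$ and all sufficiently large $d$, there are a matrix $A\in\mathbb R^{d\times d}$ and a subspace $V$ of dimension $\lfloor\sqrt d\rfloor$ as follows. Let $W^{(j)}=D^{(j)}A$, where the $D^{(j)}$ are diagonal matrices of independent random signs. Then, for every unit vector $x^{(0)}\in V$:*

*(i) For all $k\le\exp(d^c)$,*
$$\mathbb E\,\big|\|x^{(k)}\|^2-1\big|\le d^{-c}.$$

*(ii) For all $s\in(0,2]$,*
$$\limsup_{k\to\infty}\frac1k\,\big|\log\mathbb E\|x^{(k)}\|^s\big|\le\exp(-d^c).$$

Since $|z^s-1|\le|z^2-1|$ for $z\ge0$ and $0<s\le2$, part (i) covers all these moments at once. Part (ii) gives the last line of the table in Section 1. Changing two layers removes the restriction on the input.

**Corollary 6. (Arbitrary inputs)** *There is an initialization with independent symmetric rows such that $\mathbb E|\|x^{(k)}\|^2-1|=O(d^{-c})$, uniformly over unit inputs in $\mathbb R^d$ and depths $2\le k\le\exp(d^c)$.*

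**Remark 7. (The largest possible depth)** For ReLU under (A3), Lemma 8 gives $\mathbb P(x^{(k)}\neq0)\le(1-2^{-d})^k$, as in the Gaussian case (Gürbüzbalaban and Hu, 2021). The largest depth up to which the norm can be preserved in this class therefore lies between $\exp(d^c)$ and $2^d$.

## 6 Conclusion

The correction (1.1) is asymptotically the smallest possible for ReLU weights with independent signs, and row and column symmetry allows an improvement by exactly the factor $3/5$. Without column symmetry, the gap can be smaller than any power of $1/d$. The network showing this is an existence result, and we make no claim about its trainability. Its exponent $c$ is small, and we do not know whether depth $e^{\Omega(d)}$ is achievable.

## References

- Arora, S. and Barak, B. (2009). *Computational Complexity: A Modern Approach*. Cambridge University Press.
- Balduzzi, D. et al. (2017). The shattered gradients problem. *ICML*.
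- Burak, Y. and Fiete, I. (2012). Fundamental limits on persistent activity in networks of noisy neurons. *PNAS* 109.
- Burkholz, R. and Dubatovka, A. (2019). Initialization of ReLUs for dynamical isometry. *NeurIPS*.
- Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47.
- Gürbüzbalaban, M. and Hu, Y. (2021). Fractional moment-preserving initialization schemes for training deep neural networks. *AISTATS*. arXiv:2005.11878.
- Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8.
- Hanin, B. and Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Commun. Math. Phys.* 376.
- Hanin, B. and Rolnick, D. (2018). How to start training: the effect of initialization and architecture. *NeurIPS*.
- He, K., Zhang, X., Ren, S. and Sun, J. (2015). Delving deep into rectifiers. *ICCV*.
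- Kogler, C., Schwarz, T. and Kittle, S. (2026). Optimal initialization in depth: Lyapunov initialization and limit theorems for deep Leaky ReLU networks. arXiv:2602.10949.
- Manita, O. et al. (2022). Universal approximation in dropout neural networks. *JMLR* 23.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*.
- Zlokapa, A. et al. (2022). Fault-tolerant neural networks from biological error correction codes. arXiv:2202.12887.

## A A Supporting Lemma

Take the following independent objects:

- a sequence $(A^{(j)})$ with the law of $(W^{(j)})$;
- *gates* $\eta^{(j)}_i$, i.i.d. and uniform on $\{1,-a\}$, with $G^{(j)}=\operatorname{diag}|\eta^{(j)}|$;
- diagonal matrices $S^{(j)}$ and full matrices $\Sigma^{(j)}$ of independent random signs.

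**Lemma 8.** *Under (A3), the layer outputs have the law of the recursion*

$$x^{(j)}=\eta^{(j)}\odot|A^{(j)}x^{(j-1)}|.\tag{A.1}$$

*Under the stronger assumptions, $\|x^{(k)}\|$ has the law of $\|z^{(k)}\|$, where $z^{(0)}=x^{(0)}$ and*

$$z^{(j)}=G^{(j)}A^{(j)}S^{(j)}z^{(j-1)}\qquad\text{under (A2)},\tag{A.2}$$

$$z^{(j)}=G^{(j)}(\Sigma^{(j)}\odot A^{(j)})z^{(j-1)}\qquad\text{under (A1)}.\tag{A.3}$$

*Proof.* Under (A3), we may realize $W^{(j)}$ as $D^{(j)}A^{(j)}$ with fresh diagonal signs $D^{(j)}$. For a sign $\epsilon$, we have $\phi_a(\epsilon y)=\eta|y|$ with $\eta=\phi_a(\epsilon\operatorname{sgn}y)$, where $\operatorname{sgn}0=1$. Given all the $A^{(j)}$ and the earlier layers, these gates are i.i.d. uniform. This proves (A.1).

Under (A2) or (A1), we may further replace $A^{(j)}$ by $A^{(j)}S^{(j)}$ or $\Sigma^{(j)}\odot A^{(j)}$. Given all the $A^{(j)}$, the sequences $|x^{(j)}|$ and $|z^{(j)}|$ are then Markov chains with the same transitions. ∎

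For $s<t$, an inequality $\mathbb EZ^s\le\rho\,(\mathbb EZ^t)^{s/t}$ that holds conditionally, with a fixed $\rho$, also holds unconditionally by Jensen's inequality. Upper bounds on probabilities can likewise be averaged. **In proving Theorem 1 and the lower bound of Theorem 3, we may therefore take the $A^{(j)}$ to be deterministic.**

## B Proof of Theorem 1

Use (A.2) and write $Z=\|z^{(k)}\|$. Let $\zeta$ be an independent standard Gaussian vector, and put $Y=\langle\zeta,S^{(k+1)}z^{(k)}\rangle$. Given the network, $Y$ has law $\mathcal N(0,Z^2)$.

We will lower the probability that a gate equals $1$ from $1/2$ to $p=(1-\delta)/2$, where $0<\delta\le1/2$.

**Changing one layer.** Fix $j$. We can write $Y=\sum_iH_ic_i$, where the $H_i$ are the diagonal entries of $S^{(j+1)}G^{(j)}$ and $c$ is independent of $H$. Put $b_i=(1-\cos\lambda c_i)/2\in[0,1]$. Given $c$, the characteristic functions of $Y$ before and after changing layer $j$ are

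$$\varphi(\lambda)=\prod_i(1-b_i),\qquad\varphi_p(\lambda)=\prod_i\big(1-(1-\delta)b_i\big).$$

Bernoulli's inequality gives $\varphi_p\ge\varphi^{1-\delta}\ge\varphi+\delta\varphi(1-\varphi)$. Also, $\varphi(2\lambda)\ge0$ and $1-\varphi(2\lambda)\le4(1-\varphi(\lambda))$, so

$$\varphi(\lambda)-\varphi(2\lambda)\le\min\{\varphi(\lambda),3(1-\varphi(\lambda))\}\le4\varphi(\lambda)(1-\varphi(\lambda)).$$

Hence, whatever the gate probabilities in the other layers,

$$\varphi_p(\lambda)\ge\varphi(\lambda)+\frac\delta4\big(\varphi(\lambda)-\varphi(2\lambda)\big).\tag{B.1}$$

**Part (i).** By continuity, assume $t<2$. Integrate (B.1) using

$$|y|^t=C_t\int_0^\infty(1-\cos\lambda y)\lambda^{-1-t}\,d\lambda.$$

It follows that changing one layer multiplies $\mathbb E|Y|^t$, and hence $\mathbb EZ^t$, by at most $1-\delta(2^t-1)/4\le e^{-\delta t/6}$. If $\mathbb P_p$ is the law with all layers changed, then

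$$\mathbb E_pZ^t\le e^{-k\delta t/6}\,\mathbb EZ^t.$$

Let $r=t/(t-s)$ and $\alpha=r-1$. Each of the $kd$ gates contributes to $\mathbb E_p(d\mathbb P/d\mathbb P_p)^r$ the factor

$$\frac{(1-\delta)^{-\alpha}+(1+\delta)^{-\alpha}}2=(1-\delta^2)^{-\alpha/2}\cosh(\alpha\operatorname{artanh}\delta)\le e^{\alpha r\delta^2}.$$

Hölder's inequality gives $\mathbb EZ^s\le(\mathbb E_pZ^t)^{s/t}e^{kd\alpha\delta^2}$. Therefore

$$M_k(s)\le M_k(t)\exp\Big(-\frac{k\delta}6+\frac{kd\delta^2}{t-s}\Big).$$

Take $\delta=(t-s)/(12d)$.

**Part (ii).** Let $F(p_1,\dots,p_k)$ be the value of $\mathbb E\cos\lambda Y=\mathbb Ee^{-\lambda^2Z^2/2}$ when layer $j$ has gate probability $p_j$. This is a polynomial. Letting $\delta\to0$ in (B.1) shows that, at $(1/2,\dots,1/2)$,

$$-\partial_jF\ge\frac J2,\qquad J:=\mathbb E\big[e^{-\lambda^2Z^2/2}-e^{-2\lambda^2Z^2}\big].$$

Let $N$ count the gates equal to $1$, so that $\operatorname{Var}N=kd/4$. Differentiating the product measure gives

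$$\frac{kJ}2\le-\sum_j\partial_jF=-4\operatorname{Cov}\big(e^{-\lambda^2Z^2/2},N\big)\le\sqrt{kd}.$$

Take $\lambda^2=1/(2b^2)$. The function $e^{-u}-e^{-4u}$ is nonnegative for $u\ge0$ and at least $1/3$ on $[1/4,1]$. Thus $\mathbb P(b\le Z\le2b)\le3J\le6\sqrt{d/k}$. ∎

## C Proof of Theorem 3

Write $\theta=s/2$. We first bound the variance over a fixed number of layers, and then convert that bound into one on fractional moments.

**Normalization.** Let $\nu=(1+a^2)/2$. Define $h^{(k)}_i=1$ and

$$h^{(j-1)}_l=\nu\sum_ih^{(j)}_i(A^{(j)}_{il})^2.$$

A coordinate with $h=0$ does not feed into any coordinate with $h>0$, so we delete it. If a whole layer is deleted, the output is zero and there is nothing to prove. Multiply each remaining coordinate by $\sqrt h$, divide the gates by $\sqrt\nu$, and adjust the matrices accordingly.

This keeps the form of (A.2) and (A.3) and leaves $z^{(k)}$ unchanged. Now every $A^{(j)}$ has at most $d$ rows and has columns of unit norm. The diagonal entries $g$ of $G^{(j)}$ satisfy $\mathbb Eg^2=1$ and $\mathbb Eg^4=\beta$. Consequently $R_j=\|z^{(j)}\|^2$ is a martingale.

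**Lemma 9.** *There is $m_0=m_0(a)$ such that every normalized system with $R_0=1$ satisfies $\operatorname{Var}R_m\ge\kappa(m-m_0)/d$. Here $\kappa=\kappa_1$ for (A.3) and $\kappa=\kappa_2$ for (A.2).*

*Proof for (A.3).* Fix a layer $j$, and write $P_{il}=(A_{il}^{(j)})^2$, $q_l=(z_l^{(j-1)})^2$ and $q_i'=(z_i^{(j)})^2$. Averaging over the signs and gates gives

$$\mathbb E[q_i'q_{i'}'\mid q]=\sum_{l,l'}\omega\,P_{il}P_{i'l'}q_lq_{l'},\qquad
\omega=\begin{cases}1,&i\ne i',\\3\beta,&i=i',\ l\ne l',\\\beta,&i=i',\ l=l'.\end{cases}$$

Let $I_j,I_j'$ be independent Markov chains with initial law $((z^{(0)}_l)^2)_l$ that move from $l$ to $i$ at step $j$ with probability $(A_{il}^{(j)})^2$. Iterating the identity gives $\mathbb ER_m^2=\mathbb E\prod_{j=1}^m\omega_j$, where $\omega_j$ is the weight of their $j$-th step.

Choose an integer $m_0$ with $\beta^{m_0}\ge3$. Consider a maximal run of $\ell$ consecutive times in $\{m_0+1,\dots,m\}$ at which $I_j=I_j'$. Extend it backward for as long as the chains agree.

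- If the extension does not reach time $0$, it begins with a factor $3\beta$, so its weight is at least $3\beta^\ell$.
- If it reaches time $0$, its weight is $\beta^{m_0+\ell}\ge3\beta^\ell$.

Different runs have disjoint extensions, and all weights are at least one. Hence

$$\prod_j\omega_j-1\ge\sum_{\text{runs}}(3\beta^\ell-1)\ge\kappa_1\,\#\{m_0<j\le m:I_j=I_j'\}.$$

Finally, $\mathbb P(I_j=I_j')\ge1/d$ by the Cauchy–Schwarz inequality.

*Proof for (A.2).* Let $y^{(j)}=A^{(j)}S^{(j)}z^{(j-1)}$ and $\rho=(3-\beta)/2\in[1/2,1)$. We claim that

$$\mathbb E(y^{(j)}_i)^4\ge(3-2\rho^{j-1})\big(\mathbb E(y^{(j)}_i)^2\big)^2.\tag{C.1}$$

Fix $i$ and $j$. For $0\le r\le j-1$, let $Y_r$ be the value of $y_i^{(j)}$ when $G^{(r+1)},\dots,G^{(j-1)}$ are replaced by identity matrices. In particular, $Y_{j-1}=y_i^{(j)}$. For $r\ge1$,

$$Y_{r-1}=\sum_l\epsilon_lc_l,\qquad Y_r=\sum_l\epsilon_lg_lc_l,$$

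where $\epsilon$ and $g$ are the diagonals of $S^{(r+1)}$ and $G^{(r)}$, and $c$ is independent of both. Thus all the $Y_r$ have the same second moment $\mu$.

Put $Q=\mathbb E(\sum_lc_l^2)^2\ge\mu^2$ and $N=\mathbb E\sum_lc_l^4$. Then

$$\mathbb EY_{r-1}^4=3Q-2N,\qquad\mathbb EY_r^4=3Q-(3-\beta)N=\rho\,\mathbb EY_{r-1}^4+3(1-\rho)Q.$$

It follows that $3\mu^2-\mathbb EY_r^4\le\rho\,(3\mu^2-\mathbb EY_{r-1}^4)$. Since $\mathbb EY_0^4\ge\mu^2$, this proves (C.1).

Conditioning on everything before $G^{(j)}$ gives

$$\mathbb E(R_j-R_{j-1})^2\ge(\beta-1)\sum_i\mathbb E(y_i^{(j)})^4.$$

Since $\sum_i\mathbb E(y_i^{(j)})^2=1$, inequality (C.1) and Cauchy–Schwarz yield

$$\operatorname{Var}R_m\ge\frac{\beta-1}d\sum_{j=1}^m(3-2\rho^{j-1})\ge\frac{\kappa_2m-4}d.\qquad∎$$

**From variance to fractional moments.** Bonami's lemma states that a polynomial $X$ of degree at most $D$ in independent random signs satisfies $\mathbb EX^4\le9^D(\mathbb EX^2)^2$ (O'Donnell, 2014, Chapter 9). Each gate is an affine function of a random sign. So, when $R_0=1$, the lemma applies to $X=R_m-1$ with $D=4m$.

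Fix $m>m_0$ and $\varepsilon\in(0,1)$. Convexity and Taylor expansion give $\tau>0$ such that

$$1+\theta x-(1+x)^\theta\ge(1-\varepsilon)\frac{\theta(1-\theta)}2\min(x^2,\tau^2),\qquad x\ge-1.$$

Let $v=\kappa(m-m_0)/d$ and $\tilde X=X\sqrt{v/\mathbb EX^2}$. Lemma 9 gives $|\tilde X|\le|X|$, so

$$\mathbb E\min(X^2,\tau^2)\ge\mathbb E\tilde X^2-\frac{\mathbb E\tilde X^4}{\tau^2}\ge v-\frac{9^{4m}v^2}{\tau^2}\ge(1-\varepsilon)v$$

once $d$ exceeds a threshold that does not depend on the matrices or the starting vector. Since $\mathbb EX=0$,

$$\mathbb ER_m^\theta\le\exp\Big(-(1-\varepsilon)^2\frac{\theta(1-\theta)}2v\Big).$$

Apply this conditionally, using homogeneity, to $\lfloor k/m\rfloor$ successive blocks. Use Jensen's inequality on the remaining layers. The result is

$$\Delta_k(s)\ge(1-\varepsilon)^2\,\frac{2-s}4\,\kappa\,\frac{(m-m_0)\lfloor k/m\rfloor}d.$$

Letting $k,d\to\infty$, and then $m\to\infty$ and $\varepsilon\to0$, proves the lower bound.

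**Attainment.** The functional $\mathcal D(Y)=\log\mathbb EY-\theta^{-1}\log\mathbb EY^\theta$ is scale invariant and additive over independent products. Suppose $Y$ is a sum of $d$ i.i.d. nonnegative variables with all moments, whose variance divided by their squared mean is $v$. The quadratic Taylor expansion of $x^\theta$ at $1$ has remainder $O(|x-1|^3)$ on $[0,\infty)$, so

$$\mathcal D(Y)=\frac{2-s}4\cdot\frac vd+O(d^{-3/2}).$$

A Gaussian layer followed by $\ell-1$ diagonal sign layers multiplies the squared norm by an independent factor proportional to $\sum_i\zeta_i^2\prod_{r=1}^\ell(\eta_i^{(r)})^2$, with $\zeta$ standard Gaussian. Here $v=3\beta^\ell-1$. An incomplete final period contributes $O(1/d)$, so $\kappa_1$ is attained.

A Haar layer multiplies the squared norm by an independent copy of $\|\phi_a(\zeta/\|\zeta\|)\|^2$. The direction and norm of $\zeta$ are independent, so this layer contributes $\mathcal D(\|\phi_a(\zeta)\|^2)-\mathcal D(\|\zeta\|^2)$. Its constant is $(3\beta-1)-2=\kappa_2$. ∎

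## D Proof of Corollary 4

The increments of $\ell\mapsto3\beta^\ell-1$ are increasing. Hence $\ell=1$ attains the minimum in $\kappa_1$ if and only if $3\beta^2-1\ge2(3\beta-1)$. For $\beta>1$, this means $\beta\ge1+\sqrt{2/3}$. Now substitute $\beta=1+\big((1-a^2)/(1+a^2)\big)^2$. ∎

## E Proof of Theorem 5

By (A.1), a neuron outputs $\eta|y|$, where $y$ is a linear form of our choice in the previous layer and $\eta$ is a fresh gate. We first build a network that stores one magnitude, using matrices that repeat with period $L$. Each period is called an *epoch*. During an epoch, the network records its gates and cancels the error of the previous epoch.

For a large integer $K$, put

$$L=K^q,\quad n=2L^8,\quad\varepsilon=L^{-3},\quad w=L^{-2},\quad w_r=w(2/3)^r,\quad\delta=(2/3)^K.$$

The integer $q$ is an absolute constant fixed in E.3. Constants $C$ and $O(\cdot)$ depend only on $a$, and $K$ is sufficiently large in terms of $a$ and $q$. Primes refer to the next layer.

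### E.1 Registers and cells

A *register* consists of $n$ neurons with the same form $y$. Its *readout* is the sum of their outputs times $2/((1-a)n)$. This equals $\gamma|y|$, where

$$\gamma=\frac2{(1-a)n}\sum_{i=1}^n\eta_i$$

is the register's *gain*. Gains have mean one and are bounded by $C$ in absolute value.

Each layer consists of one *master* register, with readout $T$, and a number of *cells*. A cell with input form $u$ consists of two registers with forms $u-T/3$ and $u-2T/3$. Its *value* is

$$u'=\tfrac12T'+\tfrac32\big(\gamma_1|u-T/3|-\gamma_2|u-2T/3|\big),\tag{E.1}$$

which is a linear form in the cell's own layer.

Let $u_1,u_2$ denote values of cells in the previous layer. We use four kinds of cell:

- a *constant* cell has input $0$ or $T$;
- a *copy* cell has input $u_1$;
- a *NAND* cell has input $2T-u_1-u_2$;
- a *sensor* has input $4x_i$, where $x_i$ is one neuron of the master or of a copy cell in the previous layer.

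The master ordinarily has form $T$. At designated layers, called *kicks*, it has form $T+w_r(2u_1-T)$ for a specified $r$ and $u_1$. We denote its gain by $\gamma_0$.

In a given layer, let $U$ be the largest absolute cell value. Let $X$ be the largest absolute output of a neuron in the master or in a copy cell. Put

$$\Phi=\max(|T|,U/2,X/4).$$

All cell inputs satisfy $|u|\le16\Phi$. Thus, whatever the gates, $\Phi'\le C\Phi$ and every new neuron has absolute output at most $C\Phi$.

Call a layer *good* if all its gains are within $\varepsilon$ of one. Since $\big||u-T/3|-|u-2T/3|\big|\le|T|/3$, a good layer satisfies

$$\big|T'-|T|\big|\le Cw\Phi,\qquad U'\le|T|+Cw\Phi,\qquad X'\le|T|+U+Cw\Phi.$$

In particular, $\Phi'\le(1+Cw)\Phi$.

Call an epoch good if all its layers are good. Index its starting state by $0$ and its layers by $1\le j\le L$. Iterating the bounds above gives

$$\Phi_j\le(1+O(1/L))\Phi_0,\qquad T_j=|T_0|+O(\Phi_0/L),\qquad\Phi_L=|T_0|+O(\Phi_0/L).\tag{E.2}$$

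A state is *balanced* if $|T|\ge\Phi/2>0$. An epoch is *regular* if it is good and starts from a balanced state. We obtain two facts.

**(F1)** A regular epoch ends in a balanced state, and $T_j=(1+O(1/L))|T_0|$ in all its layers. Each of its steps that starts with $T>0$ has $T'/T=1+O(w)$.

**(F2)** A good epoch that is not regular satisfies $\Phi_L\le\Phi_0$.

### E.2 Boolean computation and reading the gates

Consider a step of a regular epoch with $T>0$. For $v=u/T$ and $v'=u'/T'$, equation (E.1) becomes

$$v'=\frac12+\frac{3T}{2T'}\Big(\gamma_1\big|v-\tfrac13\big|-\gamma_2\big|v-\tfrac23\big|\Big).\tag{E.3}$$

Here $|v|\le C$. Therefore $v'=O(w)$ if $v\le1/3$, and $v'=1+O(w)$ if $v\ge2/3$.

Say that a cell *holds* $b\in\{0,1\}$ if its value divided by the master readout is within $1/12$ of $b$. Constant, copy and NAND cells then perform their Boolean operations correctly whenever their inputs hold bits. They can evaluate any Boolean circuit, with copy cells carrying wires between layers.

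A sensor reading $x_i=\eta_i|y|$ holds $\mathbf 1\{\eta_i=1\}$ provided $|y|\ge T/5$. This condition holds for the master, where $|y|=T/\gamma_0$. It also holds for a copy cell whose input held a bit, because both $|v-1/3|$ and $|v-2/3|$ were then at least $1/4$. The network can therefore read these gates exactly.

### E.3 Cancelling the error of the previous epoch

For a good epoch $p$, let $E_p$ be the sum of $\log\gamma_0$ over its layers. Then $|E_p|\le\frac32L\varepsilon=\frac32w$.

**Lemma 10.** *For a suitable absolute constant $q$, an epoch of width $d_0=K^{O(1)}$, with an absolute exponent, can be wired as follows. Whenever epochs $p-1$ and $p$ are both regular,*

$$\Big|\log\frac{T_{pL}}{T_{(p-1)L}}-(E_p-E_{p-1})\Big|\le\delta.\tag{E.4}$$

*Proof.* The epoch has two parts that run in parallel.

*The recorder.* For $1\le j<L$, sensors in layer $j+1$ read the master's gates in layer $j$. Copy cells carry these bits to layer $L$. This works in every regular epoch, whatever the other cells contain.

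*The corrector.* In layer $1$, it copies the previous epoch's record and senses that epoch's last master gates. A Boolean circuit then computes a number $e_0$ with $|e_0-E_{p-1}|\le2^{-K}$. For $r=0,\dots,K-1$ in succession, the corrector performs the following steps.

1. It passes the bit $b=\mathbf 1\{e_r<0\}$ through a chain of $K$ copy cells. Sensors read all gates of the chain and of the master in those $K$ layers.
2. It applies a kick of weight $w_r$, using the last cell of the chain. If that cell has normalized value $v_K$, the kick adds
$$f_r=\log\big(1+w_r(2v_K-1)\big)=(2b-1)w_r(1+O(w))$$
to $\log T$, in addition to $\log\gamma_0$.
3. It computes $\hat f_r$ with $|\hat f_r-f_r|\le2^{-K}$ and sets $e_{r+1}=e_r+\hat f_r$.

The purpose of the chain is to make step 3 possible. No kick occurs in its $K$ layers, so $T'/T=\gamma_0$ there. By (E.3), its normalized values satisfy $v_l=F_l(v_{l-1})$, where

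$$F_l(v)=\frac12+\frac{3(2b-1)}{2\gamma_0}\Big(\gamma_1\big(v-\tfrac13\big)-\gamma_2\big(v-\tfrac23\big)\Big)$$

uses the gains of the $l$-th layer of the chain. These affine maps have slope $O(\varepsilon)$. Although $v_0$ is known only to within $1/12$, we thus have

$$|v_K-F_K\circ\dots\circ F_1(b)|\le(C\varepsilon)^K.$$

The composition depends only on $b$ and the sensed gates. The maps are contractions and have bounded derivatives in the gains. Arithmetic with $3K$ binary places therefore computes $f_r$ to within $2^{-K}$.

*Depth and width.* A gain is determined by the number of gates equal to $1$ in its register. Counting these gates and looking up $\gamma$ and $\log\gamma$ to $3K$ places takes depth $O(\log^2n)$ and size polynomial in $n$ and $K$. Table entries with $|\gamma-1|>\varepsilon$ may be arbitrary.

Adding the $L$ logarithms along a binary tree gives $e_0$ in depth $O(K\log L)$, with error at most $L2^{-3K}$. The rest of each round is a polynomial-time computation on $O(K^2)$ bits, with a rounded value of $w_r$ supplied as a constant. Polynomial-time computations have polynomial-size Boolean circuits (Arora and Barak, 2009, Chapter 6).

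For any fixed $q$, we have $\log n\le K$ when $K$ is large. The corrector therefore has depth at most $K^{q_0}$, where $q_0$ is an absolute integer **that does not depend on $q$**. Take $q=q_0$, so that the corrector fits in one epoch. The width is then polynomial in $K$.

*Accuracy.* We have $|e_0|\le2w_0$. Since $2^{-K}=o(w_K)$, the number $\hat f_r$ has magnitude between $\frac23w_r$ and $\frac43w_r$. It is positive exactly when $e_r<0$. Hence $|e_r|\le2w_r$ implies $|e_{r+1}|\le\frac43w_r=2w_{r+1}$. By induction,

$$\Big|E_{p-1}+\sum_rf_r\Big|\le2w_K+(K+1)2^{-K}\le\delta.$$

The change of $\log T$ during epoch $p$ is exactly $E_p+\sum_rf_r$, which proves (E.4). ∎

### E.4 Moments of the output

Multiply the incoming weights of every neuron outside the master by $1/d_0$, and its outgoing weights by $d_0$. By homogeneity, this leaves the computation unchanged. We continue to define $\Phi$ in the original units. The rescaled neurons contribute at most $C\Phi_{k-1}^2$ to $\|x^{(k)}\|^2$.

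Let $\xi$ be supported on the master, with $n/2$ entries equal to $1$ and $n/2$ entries equal to $-a$. Both $\xi$ and $-\xi$ are balanced states with $|T|=\Phi=1$. Start from either, and put $Z_k=\|x^{(k)}\|/\|\xi\|$.

Let $P=\lceil k/L\rceil$, and let $B$ count the epochs among the first $P$ that are not good. The gates are independent, so $B$ is binomial with parameters $P$ and $\pi$. Hoeffding's inequality and a union bound give

$$\pi\le2Ld_0\,e^{-n\varepsilon^2/C}\le e^{-L^2/C}.$$

*If $B=0$,* all these epochs are regular by (F1). The terms $E_p-E_{p-1}$ in (E.4) telescope. Using (F1) in the first and last epochs, we get $\log T_k=O(1/L+P\delta)$. In a good layer, a fraction $1/2+O(\varepsilon)$ of the master's gates equal $1$. The master thus contributes $(1+O(\varepsilon))T_k^2\|\xi\|^2$ to the squared norm. The other neurons contribute $O(T_k^2)$, while $\|\xi\|^2\ge n/2$. Hence

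$$\log Z_k=O(1/L+P\delta)\qquad\text{on }\{B=0\}.\tag{E.5}$$

*For general $B$,* consider a maximal run of $m$ good epochs. By (F2), those preceding its first regular epoch do not increase $\Phi$. From that epoch on, all are regular, and (E.4) applies to all but the first. The whole run therefore multiplies $\Phi$ by at most $Ce^{m\delta}$.

There are at most $B+1$ such runs, and every other epoch multiplies $\Phi$ by at most $C^L$. Since $Z_k\le C\Phi_{k-1}$, we obtain $Z_k\le Ce^{P\delta}C^{LB}$. For large $K$, we have $\pi C^{2L}\le\delta$, and so

$$\mathbb E[Z_k^2;B\ge1]\le Ce^{2P\delta}\big((1+\pi C^{2L})^P-1\big)\le Ce^{2P\delta}(e^{P\delta}-1).\tag{E.6}$$

Combining (E.5), (E.6) and $\mathbb P(B=0)=(1-\pi)^P$ gives

$$\mathbb E|Z_k^2-1|\le C/L\qquad\text{for }k\le\delta^{-1/2}.\tag{E.7}$$

They also give, for all $k$ and all $s\in(0,2]$,

$$\mathbb EZ_k^s\ge e^{-C(1+k\delta)},\qquad\mathbb EZ_k^2\le e^{C(1+k\delta)}.\tag{E.8}$$

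### E.5 Identically distributed layers

Arrange the $L$ matrices of an epoch in one block-cyclic matrix. It maps block $j-1$ to block $j$ by the $j$-th matrix, with indices taken modulo $L$. For an input in block $0$, at most one block is nonzero at each depth, and the process is exactly the one analyzed above.

This matrix has size at most $Ld_0\le K^{q_1}$, with $q_1\ge1$ absolute. Given $d$, take $K=\lfloor d^{1/(2q_1)}\rfloor$. Let $A$ consist of $\lfloor\sqrt d\rfloor$ diagonal copies of the block-cyclic matrix, padded with zeros. Let $V$ be spanned by the corresponding copies of $\xi$.

For a unit input in $V$, the variable $\|x^{(k)}\|^2$ is a fixed convex combination of variables of the form $Z_k^2$. Bound (E.7) passes to it by the triangle inequality. The two bounds in (E.8) pass to it by concavity and linearity, respectively. Jensen's inequality then supplies the upper bound on its moments of order $s/2$. Both parts of the theorem follow with $c=1/(3q_1)$. ∎

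## F Proof of Corollary 6

Fix a unit vector $v\in V$ and define

$$\Pi x=\frac{\sqrt{2\pi}}{(1-a)d}\Big(\sum_ix_i\Big)v,$$

where $\pi$ now has its usual meaning. Let $W^{(1)}$ have i.i.d. $\mathcal N(0,1)$ entries, let $W^{(2)}=D^{(2)}A\Pi$, and let $W^{(j)}=D^{(j)}A$ for $j\ge3$. All rows are independent and symmetric.

For any unit input, the coordinates of $x^{(1)}$ are i.i.d. with mean $(1-a)/\sqrt{2\pi}$ and bounded variance. Thus $\Pi x^{(1)}=Yv$ with $\mathbb E(Y-1)^2=O(1/d)$. The later layers form the network of Theorem 5 with input $Yv$. Conditioning on $Y$ gives

$$\mathbb E\,\big|\|x^{(k)}\|^2-1\big|\le d^{-c}\,\mathbb EY^2+\mathbb E|Y^2-1|=O(d^{-c}).\qquad∎$$
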